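# Global Optimization with Parametric Function Approximation beyond Strong Convexity: The Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noisy global optimization of a bounded function that belongs to a known parametric family. The $\tilde O(\sqrt T)$ regret bounds of Liu and Wang require the square loss to be locally strongly convex at the true parameter. We remove this requirement. The family is Hölder smooth of order $s\ge1$ in its $d$ parameters, and the loss grows like the $\kappa_i$-th power in the $i$-th of $d$ unknown orthogonal directions, where $\kappa_i\ge2$. Directions with no growth are allowed. For standard Gaussian noise and growth constants at most $1/(2d)$, we determine the minimax regret at every horizon, up to factors depending only on $d$ and $s$. It has order $\sqrt T$ if and only if every direction grows with exponent at most $s$. When every direction grows, a logarithmic factor is necessary exactly when the regret exponent exceeds $2/3$. Not knowing the growth costs at most one further logarithm. The guarantees are statistical, and our algorithm is not computationally efficient in general.

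## 1. Introduction

A learner wants to maximize an unknown function $f:\mathcal X\to[0,1]$, which need not be concave or continuous. In round $t$ it queries $x_t\in\mathcal X$ and observes
$$y_t=f(x_t)+\xi_t ,$$
where the $\xi_t$ are i.i.d., centered and $1$-sub-Gaussian. With $f^*=\sup_x f(x)$, its cumulative regret is $R_T=\sum_{t=1}^T(f^*-f(x_t))$.

Liu and Wang (2022, 2023) assume that $f=f_{w^*}$ lies in a known family with bounded second derivatives in $w\in\mathbb R^d$. Their GO-UCB algorithm localizes $w^*$ with passive queries and then explores optimistically. Its regret is $\tilde O(\sqrt T)$ if the square loss is locally strongly convex, locally self-concordant, and grows away from $w^*$.

Strong convexity can fail in simple models. If a coefficient is parametrized as $w_1^2$ and its true value is zero, the loss is quartic in $w_1$. A redundant parameter makes the loss flat. Passive queries may then leave a region too large for any single local approximation.

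We handle this with Global Optimization via Budgeted Learners (GO-BL). Phase I produces a list of separated maximum likelihood estimates and divides a regret budget among them according to a tempered likelihood. Phase II runs a local polynomial learner around each estimate and uses the budget as that learner's exploration bonus.

Our contributions are the following.

1. We prove a regret bound for realizable smooth families that assumes nothing about the geometry of the loss (Theorem 9).
2. Under directional growth, we determine the minimax regret up to factors depending only on $d$ and $s$ (Theorem 10). The lower bound uses standard Gaussian noise and growth constants at most $1/(2d)$. This gives the exact condition for $\sqrt T$ regret and a second transition at $T^{2/3}$ (Corollary 11).
3. We adapt to unknown growth exponents and constants at a logarithmic cost (Theorem 13).
4. For families with Lipschitz gradients and a well-separated true parameter, a loss Hessian of corank at most $k$ gives regret $O(T^{(k+2)/(k+4)})$ (Corollary 14). The case $k=0$ is the guarantee of Liu and Wang, without self-concordance and without any $\log T$ factor.

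## 2. Preliminaries

### 2.1 Notations

We write $[k]=\{1,\dots,k\}$ and $f_x(w)=f_w(x)$. All derivatives are taken in $w$, and each $f_w$ is measurable. The norm $\|\cdot\|$ is Euclidean, and $\|Y\|_{L^q}=(\mathbb E|Y|^q)^{1/q}$. A set is *$r$-separated* if its pairwise distances exceed $r$.

Let $\mathcal U$ be a known exploration distribution on $\mathcal X$, such as the uniform one, and let $\|\cdot\|_{\mathcal U}$ be the norm of $L^2(\mathcal U)$. The population loss and the empirical loss of $n$ queries drawn from $\mathcal U$ are
$$L(w)=\|f_w-f_{w^*}\|_{\mathcal U}^2,\qquad \hat L_n(w)=\sum_{t=1}^n(f_{x_t}(w)-y_t)^2 .$$

The letter $c$ denotes absolute constants that may change between lines. Unless stated otherwise, $\lesssim$, $\gtrsim$ and $\asymp$ hide factors depending only on $d$ and $s$.

### 2.2 Assumptions

**Assumption 1 (Parameter class).** *The set $\mathcal W\subseteq[0,1]^d$ may be finite or infinite. Every $f_w$ with $w\in\mathcal W$ takes values in $[0,1]$, and $f=f_{w^*}$ for some $w^*\in\mathcal W$.*

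**Assumption 2 (Objective function).** *Let $s,C,G\ge1$ and $m=\lceil s\rceil-1$. Each $f_x$ is $G$-Lipschitz and $m$ times differentiable on $[0,1]^d$, and*
$$\|\nabla^mf_x(w)-\nabla^mf_x(w')\|_{\rm op}\le C\|w-w'\|^{s-m}.$$

**Assumption 3 (Loss function).** *Let $\kappa_i\ge2$ and $\mu_i\ge0$ for $i\in[d]$. For some orthonormal basis $u_1,\dots,u_d$, unknown to the learner,*
$$L(w)\ge\max_{i\in[d]}\ \mu_i|\langle u_i,w-w^*\rangle|^{\kappa_i}\qquad\text{for all }w\in\mathcal W .$$
*Direction $i$ is called flat if $\mu_i=0$.*

**Remark 4.** After rescaling, the conditions of Liu and Wang imply ours with $s=2$, all $\kappa_i=2$ and all $\mu_i>0$. Their preliminary version (2022) also requires a finite $\mathcal W$ and imposes growth under the query distribution of every round. Like their conference version (2023), we constrain the loss only under $\mathcal U$.

## 3. Main Results

GO-BL has three inputs: a Phase I length $n$, a radius $h>0$ and a moment order $q\ge1$. Set
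$$D=\binom{d+m}{m},\quad H=D(D+q),\quad \epsilon=Ch^s,\quad \Lambda=q+\frac Dd+\log(e+n\epsilon^2).$$
Here $D$ counts Taylor coefficients, and $\epsilon$ bounds the Taylor error on a ball of radius $h$.

### 3.1 MLE List and Guarantees

**Lemma 5 (Likelihood comparison).** *Under Assumption 1, for fixed $w,w'\in\mathcal W$,*
$$\mathbb E\exp\Big(\frac{\hat L_n(w')-\hat L_n(w)}8\Big)\le\exp\Big(\frac{nL(w')}4-\frac{nL(w)}{20}\Big).$$

Before seeing data, choose a maximal set $\mathcal V\subseteq\mathcal W$ in which any two distinct points satisfy
$$\|w-w'\|>h/2\quad\text{or}\quad\|f_w-f_{w'}\|_{\mathcal U}>\sqrt{D/n}.$$
It is finite by Lipschitz continuity. After Phase I, let $\hat w_j$ minimize $\hat L_n$ over the points of $\mathcal V$ farther than $h/2$ from all of $\hat w_1,\dots,\hat w_{j-1}$. Continue until no such point remains. We call these points *centers* and give them the weights
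$$p_j=\frac{\exp(-\hat L_n(\hat w_j)/(8\Lambda))}{\sum_i\exp(-\hat L_n(\hat w_i)/(8\Lambda))}.\tag{1}$$

Let $P_h(v)$ be the largest size of an $h/4$-separated subset of $\{w\in\mathcal W:L(w)\le v,\ \|w-w^*\|>h/4\}$, and define
$$\Psi=\int_0^\infty P_h(40\Lambda t/n)\,e^{-t}\,dt .$$

**Theorem 6 (MLE list guarantee).** *Under Assumptions 1 and 2, some center lies within distance $h$ of $w^*$. The first such index $J$ satisfies $\|1/p_J\|_{L^q}\le1+c^d\Psi$.*

**Remark 7.** A confidence set must fail with polynomially small probability, which introduces a factor $\log T$. The weights (1) instead reduce a center's budget gradually as its fit worsens. The only logarithm left is $\log(e+n\epsilon^2)$, and Theorem 10 shows that it is necessary.

### 3.2 Our Algorithm

Fix a finite set $\mathcal X_0\subseteq\mathcal X$ that contains a $1/T$-maximizer of every $f_w$. It suffices to take a $1/(2T)$-maximizer for each point of a finite $1/(4GT)$-cover of $\mathcal W$. Let $\mathrm{clip}(y)=\min\{1,\max\{0,(y+2)/5\}\}$.

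**Algorithm 1 (GO-BL).** Stop whenever $T$ queries have been made.

*Phase I (passive queries).*

1. Query $n$ independent points from $\mathcal U$.
2. Compute the centers $\hat w_j$ and the budgets $b_j=np_j$.

*Phase II (active queries).*

1. For each $j$ with $b_j\ge144H$, start a copy of Algorithm 2 with input $(\hat w_j,b_j)$, and set $S_j=k_j=0$. If there is no such $j$, query arbitrarily.
2. In each round, select the learner maximizing $(S_j+b_j)/k_j$, read as $+\infty$ when $k_j=0$.
3. Make that learner's next query and give it the observation $y$. Add $\mathrm{clip}(y)$ to $S_j$ and $1$ to $k_j$.

**Algorithm 2 (Local learner with center $\hat w$ and budget $b$).** Let $\phi(x)\in\mathbb R^D$ list the Taylor coefficients of $f_x$ at $\hat w$ up to order $m$. Set $A_1=\mathcal X_0$ and $\bar\ell=\lfloor\log_2(b/(72H))\rfloor$. For $\ell=1,\dots,\bar\ell$:

1. Take the design $\pi_\ell$ of Lemma 17 for $\phi$ on $A_\ell$. Query each $x$ in its support $\lceil4^\ell H\pi_\ell(x)\rceil$ times.
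2. Fit $\hat f_\ell(x)=\langle\phi(x),\hat\theta_\ell\rangle$ by least squares on this stage's data.
3. With $\tau_\ell=6\sqrt D\epsilon+(\bar\ell-\ell)2^{-\ell}$, keep $A_{\ell+1}=\{x\in A_\ell:\hat f_\ell(x)\ge\max_{A_\ell}\hat f_\ell-\tau_\ell\}$.

Afterwards, query one fixed point of $A_{\bar\ell+1}$ forever.

**Theorem 8 (Regret of Phase II).** *Under Assumptions 1 and 2, run Phase II from any finite list of centers with positive budgets summing to at most $n$. If $\|\hat w_J-w^*\|\le h$, the regret of Phase II has $L^q$ norm at most*
$$c\big(n+\sqrt D\,T\epsilon+HT/b_J\big).$$

### 3.3 Regret Analysis

**Theorem 9 (Cumulative regret of GO-BL).** *Under Assumptions 1 and 2, for all inputs $n,h,q$,*
$$\|R_T\|_{L^q}\le c\Big(n+\sqrt D\,T\epsilon+\frac{HT}{n}\big(1+c^d\Psi\big)\Big).$$

To tune this bound under Assumption 3, define for real $n>0$
$$h(n)=\Big(\frac n{CT}\Big)^{1/s},\qquad a(n)=\log\Big(e+\frac{n^3}{T^2}\Big),$$
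$$r_i(n)=\min\Big\{1,\frac{a(n)}{\mu_in}\Big\}^{1/\kappa_i},\qquad N(n)=\prod_{i=1}^d\max\Big\{1,\frac{r_i(n)}{h(n)}\Big\},$$
with $r_i=1$ in flat directions. Informally, $n$ passive queries locate direction $i$ to within $r_i(n)$. The remaining region is covered by about $N(n)$ balls, on each of which the Taylor error is $n/T$.

The function $a(n)/n$ is decreasing: with $v=e+n^3/T^2$, we have $na'(n)-a(n)=3-3e/v-\log v\le1-\log3<0$. So $N$ is continuous and nonincreasing, and the equation
$$n_*^2=T\,N(n_*)\tag{2}$$
has a unique solution. Put $\bar R=\min\{T,n_*\}\ge\sqrt T$.

**Theorem 10 (Minimax regret).** *Let $T\ge1$.*

*(i) Under Assumptions 1–3, GO-BL with $n=\lceil q\bar R\rceil$ and $h=h(\bar R)$ satisfies $\|R_T\|_{L^q}\lesssim q\bar R$. Taking $q=1$ gives $\mathbb ER_T\lesssim\bar R$. Taking $q=\log(e/\delta)$ gives $R_T\lesssim\bar R\log(e/\delta)$ with probability at least $1-\delta$.*

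*(ii) Suppose that all $\mu_i\le1/(2d)$ and that the noise is standard Gaussian. There is a family, depending on $T$, with $\mathcal X=[0,1]$, uniform $\mathcal U$, finite $\mathcal W$ and $G=C$, that satisfies Assumptions 1–3 for every $w^*\in\mathcal W$. On this family, every algorithm has $\max_{w^*}\mathbb ER_T\gtrsim\bar R$.*

Under the conditions of (ii), the minimax expected regret over problems satisfying Assumptions 1–3 is therefore $\asymp\bar R$. To make the rate explicit, define for $I\subseteq[d]$
$$\lambda_I=\sum_{i\in I:\ \mu_i>0}\frac1{\kappa_i},\qquad\rho_I=\frac{1+|I|/s}{2+|I|/s+\lambda_I},\qquad\beta_I=\frac{\lambda_I}{2+|I|/s+\lambda_I}.$$
Let $\rho=\max_I\rho_I\ge\rho_\emptyset=1/2$ and $\beta=\max\{\beta_I:\rho_I=\rho\}$.

**Corollary 11 (Two transitions).** *Fix $d,s,C$, the $\kappa_i$, and constants $\mu_i\le1/(2d)$. With standard Gaussian noise, the minimax regret as $T\to\infty$ is*
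$$\Theta(T^\rho)\quad\text{if }\rho\le2/3,\qquad\qquad\Theta\big(T^\rho(\log T)^\beta\big)\quad\text{if }\rho>2/3 .$$
*It is $\Theta(\sqrt T)$ if and only if no direction is flat and $\max_i\kappa_i\le s$. If no direction is flat and $\rho>2/3$, then $\beta>0$.*

**Remark 12 (Why $2/3$ appears).** The affordable Taylor error $n/T$ exceeds the Phase I noise level $n^{-1/2}$ exactly when $n>T^{2/3}$. Beyond this point, one ball can contain many distinguishable functions that its polynomial model does not describe. The lower bound uses these functions as a random key that hides which ball contains $w^*$.

The tuning in Theorem 10 uses the $\mu_i$ and $\kappa_i$. A stopping rule removes this need.

**Theorem 13 (Unknown growth).** *There is an algorithm that does not use the $\mu_i$ or $\kappa_i$ and satisfies $\mathbb ER_T\lesssim\bar R\log(eCGT)$ under Assumptions 1–3.*

## 4. Examples

Corollary 11 gives the following rates.

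| Smoothness | Growth of the loss | Minimax regret |
|---|---|---|
| $s=2$ | all directions quadratic | $\sqrt T$ |
| $s=2$ | one quartic, the rest quadratic | $T^{6/11}$ |
| $s=4$ | each direction quadratic or quartic | $\sqrt T$ |
| $s=2$ | $k$ flat, the rest quadratic | $T^{(k+2)/(k+4)}$ |
| $s=2$ | all $\kappa_i=6$, with $d=6$ | $T^{2/3}$ |
| $s=2$ | all $\kappa_i=6$, with $d=7$ | $T^{27/40}(\log T)^{7/40}$ |

At the smoothness assumed by Liu and Wang, a single quartic direction rules out worst-case $\sqrt T$ regret. Two more derivatives restore it.

Theorem 9 also covers curved valleys of the loss. Let $\Sigma=\mathbb E_{x\sim\mathcal U}[\nabla f_x(w^*)\nabla f_x(w^*)^\top]$, which is half the Hessian of $L$ at $w^*$.

**Corollary 14 (Singular Hessian).** *Let Assumptions 1 and 2 hold with $s=2$. Suppose that $\operatorname{rank}\Sigma\ge d-k$, and that $L$ is bounded away from zero on $\mathcal W$ outside each neighborhood of $w^*$. Then GO-BL with $q=1$, $n=\lceil T^{(k+2)/(k+4)}\rceil$ and $h=h(n)$ has $\mathbb ER_T=O(T^{(k+2)/(k+4)})$, with an instance-dependent constant.*

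In the strongly convex case, the dependence on $d$ is polynomial.

**Corollary 15 (Strongly convex loss).** *Let Assumptions 1 and 2 hold with $s=2$, and suppose $L(w)\ge\min\{\mu\|w-w^*\|^2,\nu\}$ on $\mathcal W$ for some $\mu,\nu>0$. Fix $\delta\in(0,1)$. For all sufficiently large $T$, suitably tuned GO-BL satisfies, with probability at least $1-\delta$,*
$$R_T\le c\big(d+d^{3/4}\sqrt{C/\mu}\big)\sqrt{T\log(e/\delta)} .$$

For comparison, Liu and Wang (2023) obtain $\tilde O(d^2\sqrt T/\mu)$ for $\mu<d$, also for sufficiently large $T$.

## 5. Discussion

Appendix A reviews earlier work, and Appendices B–E contain the proofs. Three questions remain. First, we have not determined the optimal dependence on $d$. Second, GO-BL may keep a list of size exponential in $d$, and we do not know an oracle-efficient version. Third, we do not know whether the logarithm in Theorem 13 is necessary. Theorem 10 is a worst-case statement, so a particular family can be easier.

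## Appendix A. Related Work

The setting and the two-phase design are due to Liu and Wang (2022, 2023). The federated extension of Li et al. (2024) and the quantum extension of Siam et al. (2025) retain local strong convexity. Oliveira (2026) embeds nonlinear models in a reproducing kernel Hilbert space and proves sublinear regret on finite domains. Rajaraman et al. (2023) treat ridge functions, and Atan et al. (2015) treat models in which every action is informative about the parameter. The eluder dimension (Russo and Van Roy, 2013) and the decision-estimation coefficient (Foster et al., 2021) apply to general classes. Their upper bounds include an estimation-complexity factor, so they do not directly settle the logarithms studied here.

The closest algorithm is that of Liu, Wang and Singh (2021), who run misspecified polynomial bandits in bins under a UCB master. They assume smoothness in $x$ and partition the domain. We assume no regularity in $x$ and cover the parameter space with data-dependent weights.

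Several ingredients come from earlier work. Algorithm 2 modifies the elimination method of Lattimore et al. (2020). Cutkosky et al. (2020) combine base learners through upper confidence bounds, Lattimore (2015) studies unequal regret budgets, and Simchi-Levi et al. (2022) use a bonus inversely proportional to the number of pulls. Phase I uses local entropy (Le Cam, 1973; Birgé, 1983) and tempered likelihoods (see Zhang, 2006). The lower bound combines the usual bump construction with the coset coding of Ozarow and Wyner (1984).

## Appendix B. Auxiliary Lemmas

**Lemma 16 (Volume and Taylor bounds).** *An $r$-separated subset of a $k$-dimensional Euclidean ball of radius $r'$ has at most $(1+2r'/r)^k$ points. Under Assumption 2, the order-$m$ Taylor polynomial of $f_x$ at $w'$ has error at most $C\|w-w'\|^s$ at $w$.*

**Lemma 17 (Kiefer–Wolfowitz; Lattimore and Szepesvári, 2020, Theorem 21.1).** *Let $A$ be finite and $\phi:A\to\mathbb R^D$. There is a distribution $\pi$ on at most $D(D+1)/2$ points of $A$ such that $M=\sum_x\pi(x)\phi(x)\phi(x)^\top$ is invertible on the span of $\phi(A)$, and $\phi(x)^\top M^{-1}\phi(x)\le D$ for all $x\in A$.*

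If the span is $\{0\}$, we take any point mass.

**Lemma 18 (Projected noise).** *If $\xi$ has independent $1$-sub-Gaussian coordinates and $\Pi$ is an orthogonal projection of rank at most $D$, then $\mathbb Ee^{\|\Pi\xi\|^2/4}\le2^{D/2}$.*

*Proof.* For an independent standard Gaussian vector $g$,
$$\mathbb Ee^{\|\Pi\xi\|^2/4}=\mathbb Ee^{\langle\Pi g,\xi\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi g\|^2/4}\le2^{D/2}.\qquad\blacksquare$$

Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]^d$ and has compact support in $(-\frac12,\frac12)^d$.

**Lemma 19 (Interpolation).** *There is $c_1=c_1(d,s)\in(0,\frac14]$ with the following property. If $0<g\le1$ and $|v_z|\le c_1Cg^s$ for all $z\in g\mathbb Z^d$, then $w\mapsto\sum_zv_z\varphi((w-z)/g)$ satisfies Assumption 2 with $G=C$.*

*Proof.* The supports are disjoint, so the $k$-th derivative has norm $\lesssim c_1Cg^{s-k}$ for $k\le m+1$. The case $k=1$ gives the Lipschitz bound. The increment of the $m$-th derivative is
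$$\lesssim c_1C\min\{g^{s-m},\,g^{s-m-1}\|w-w'\|\}\le c_1C\|w-w'\|^{s-m}.$$
Take $c_1$ small enough. ∎

**Lemma 20 (Coset code).** *For each integer $k\ge2$ there are $B_0,B_1\in\mathbb F_2^{20k\times k}$ such that:*

*(a) $B_0\omega+B_1\sigma$ has at least $5k$ nonzero entries whenever $(\omega,\sigma)\ne0$;*

*(b) any set of at most $k/20$ rows of $B_0$ is linearly independent.*

*Proof.* Draw all entries independently and uniformly. By Hoeffding's inequality and a union bound, (a) fails with probability at most $4^ke^{-5k/2}\le3^{-k}$. A fixed nonempty set of rows of $B_0$ sums to zero with probability $2^{-k}$. There are at most $(400e)^{k/20}$ sets of at most $k/20$ rows, so (b) fails with probability at most $e^{-k/3}$. These two bounds sum to less than $1$. ∎

## Appendix C. Intermediate Results for the MLE List

**Proof of Lemma 5.** Let $g=f_x(w)-f(x)$ and $g'=f_x(w')-f(x)$, both in $[-1,1]$. One sample contributes $g'^2-g^2+2\xi(g-g')$ to $\hat L_n(w')-\hat L_n(w)$. Given $x$, the exponential of one eighth of this has mean at most
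$$\exp\Big(\frac{g'^2-g^2}8+\frac{(g-g')^2}{32}\Big)\le e^{3g'^2/16}\,e^{-g^2/16}\le1+\frac{g'^2}4-\frac{g^2}{20}.$$
The last step uses $e^{3v/16}\le1+v/4$ and $e^{-v/16}\le1-v/20$ on $[0,1]$. Average over $x$, use $1+v\le e^v$, and multiply over the $n$ samples. ∎

**Lemma 21 (Local entropy).** *Under Assumptions 1 and 2, if $V\subseteq\mathcal V$ has diameter at most $h/2$, then $\sum_{w\in V}e^{-nL(w)/40}\le e^{cd\Lambda}$.*

*Proof.* Put $\zeta=\sqrt{D/n}$ and $h'=(\zeta/(4C))^{1/s}$. By the definition of $\mathcal V$, the functions $f_w$, $w\in V$, are $\zeta$-separated in $L^2(\mathcal U)$. By Lemma 16, $V$ is covered by at most
$$(1+h/h')^d\le(2+4\epsilon\sqrt n)^d\le e^{cd\Lambda}$$
balls of radius $h'$ centered in $V$.

Within one ball, Taylor expansion puts every $f_w$ within $\zeta/4$ of a common subspace of $L^2(\mathcal U)$ of dimension at most $D$. The orthogonal projections of these functions are $\zeta/2$-separated. If $L(w)\le k^2\zeta^2$, the projection of $f_w$ is within $k\zeta$ of that of $f_{w^*}$, so there are at most $(1+4k)^D$ such $w$. The ball therefore contributes at most
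$$\sum_{k\ge1}(1+4k)^De^{-D(k-1)^2/40}\le\Big(\sum_{k\ge1}(1+4k)e^{-(k-1)^2/40}\Big)^D\le e^{cD}.$$
Finally, $D\le d\Lambda$. ∎

**Proof of Theorem 6.** By maximality, there is a deterministic $\bar w\in\mathcal V$ with $\|\bar w-w^*\|\le h/2$ and $L(\bar w)\le D/n$. Some center is within $h/2$ of $\bar w$; let $j_0$ be the first. This center is within $h$ of $w^*$, so $J$ exists and $J\le j_0$. The point $\bar w$ was still eligible at step $j_0$, and $\hat L_n(\hat w_j)$ is nondecreasing in $j$. Hence $\hat L_n(\hat w_J)\le\hat L_n(\bar w)$.

We now bound the terms of
$$1/p_J=\sum_j\exp\big((\hat L_n(\hat w_J)-\hat L_n(\hat w_j))/(8\Lambda)\big).$$
At most one center is within $h/4$ of $w^*$. Its index is at least $J$, so its term is at most $1$.

Partition the points of $\mathcal V$ farther than $h/4$ from $w^*$ as follows. Let $z_i$ minimize $L$ among the unassigned points, and let $V_i$ consist of the unassigned points within $h/4$ of $z_i$. This partition is deterministic, and the $z_i$ are $h/4$-separated. Each $V_i$ has diameter at most $h/2$, so it contains at most one center. Thus
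$$1/p_J\le1+\sum_iY_i,\qquad Y_i=\max_{w\in V_i}\exp\big((\hat L_n(\bar w)-\hat L_n(w))/(8\Lambda)\big).$$
Since $L\ge L(z_i)$ on $V_i$, Lemmas 5 and 21 give
$$\mathbb EY_i^\Lambda\le e^{D/4}\sum_{w\in V_i}e^{-nL(w)/20}\le e^{cd\Lambda}e^{-nL(z_i)/40}.$$
As $q\le\Lambda$, we get $\|Y_i\|_{L^q}\le c^de^{-nL(z_i)/(40\Lambda)}$. Minkowski's inequality finishes the proof, because
$$\sum_ie^{-nL(z_i)/(40\Lambda)}=\int_0^\infty\#\{i:L(z_i)\le40\Lambda t/n\}\,e^{-t}\,dt\le\Psi.\qquad\blacksquare$$

## Appendix D. Proofs of the Upper Bounds and Corollaries

Write $f_0^*=\max_{\mathcal X_0}f\ge f^*-1/T$.

**Lemma 22 (Local learner).** *Under Assumptions 1 and 2, run Algorithm 2 alone with $\|\hat w-w^*\|\le h$ and $b\ge144H$. There is a random variable $Z\ge0$ with $\|Z\|_{L^q}\le c(\sqrt D\epsilon+H/b)$ such that*
$$\sum_{t\le k}(f_0^*-f(x_t))\le b/2+kZ\qquad\text{for all }k\ge1 .$$

*Proof.* By Lemma 16, some $\theta$ satisfies $|f(x)-\langle\phi(x),\theta\rangle|\le\epsilon$ for all $x$. Stage $\ell$ makes at most $2\cdot4^\ell H$ queries. Its Gram matrix $M_\ell$ satisfies $\phi(x)^\top M_\ell^{-1}\phi(x)\le D/(4^\ell H)$ on $A_\ell$.

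Let $\xi^{(\ell)}$ be the stage's noise vector, and let $\Pi_\ell$ project onto the column space of its design matrix. The vector of approximation errors has norm at most $\epsilon\sqrt{2\cdot4^\ell H}$. By Cauchy–Schwarz,
$$e_\ell:=\max_{A_\ell}|\hat f_\ell-f|\le\epsilon+\sqrt{2D}\,\epsilon+2^{-\ell}\frac{\|\Pi_\ell\xi^{(\ell)}\|}{\sqrt{D+q}}.$$
Put $Y_\ell=2\|\Pi_\ell\xi^{(\ell)}\|/\sqrt{D+q}$ and $z_\ell=(2e_\ell-\tau_\ell)_+$. Since $v_+\le e^v$,
$$z_\ell\le2^{-\ell}\big(Y_\ell-(\bar\ell-\ell)\big)_+\le2^{-\bar\ell}(2/e)^{\bar\ell-\ell}e^{Y_\ell}.$$
We have $(D+q)Y_\ell\le\|\Pi_\ell\xi^{(\ell)}\|^2/4+4(D+q)$. Lemma 18, applied conditionally on earlier stages, gives $\|e^{Y_\ell}\|_{L^q}\le\|e^{Y_\ell}\|_{L^{D+q}}\le\sqrt2e^4$. Hence $\|\sum_\ell z_\ell\|_{L^q}\le c2^{-\bar\ell}\le cH/b$. Define $Z=12\sqrt D\epsilon+\sum_\ell z_\ell$.

Let $v_\ell=\max_{A_\ell}f$. If a maximizer of $f$ on $A_\ell$ is eliminated, then the maximizer of $\hat f_\ell$, which survives, has value at least $v_\ell+\tau_\ell-2e_\ell$. In every case, $v_{\ell+1}\ge v_\ell-z_\ell$. Each $x\in A_{\ell+1}$ also has $f(x)\ge v_\ell-\tau_\ell-2e_\ell\ge v_\ell-2\tau_\ell-z_\ell$. Therefore
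$$f_0^*-f(x)\le Z+2(\bar\ell-\ell)2^{-\ell}\qquad\text{for }x\in A_{\ell+1}.$$
In particular, queries after the last stage have gap at most $Z$. Stage 1 costs at most $8H$. The total regret in excess of $Z$ per query is thus at most
$$8H+\sum_{\ell=1}^{\bar\ell-1}16H2^\ell(\bar\ell-\ell)\le36H2^{\bar\ell}\le b/2.\qquad\blacksquare$$

**Proof of Theorem 8.** If $b_J<144H$, the claim follows because the regret is at most $T$. Assume otherwise.

Let $\psi(v)=\mathbb E\,\mathrm{clip}(v+\xi)$. Chebyshev's inequality gives $\mathbb P(|\xi|\le2)\ge3/4$. On this event no truncation occurs for $v\in[0,1]$. Hence
$$\tfrac3{20}(v'-v)\le\psi(v')-\psi(v)\le v'-v\qquad(0\le v\le v'\le1).\tag{3}$$
Set $\psi^*=\psi(f_0^*)$. Give each learner its own infinite i.i.d. noise sequence, which does not change the law of the process. Let $S_j(k)$ be the sum of learner $j$'s first $k$ clipped observations. By Lemma 22 and (3),
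$$S_J(k)\ge k\psi^*-b_J/2-kZ+X_k,$$
where $X_k$ is a martingale with increments bounded by $1$.

Let $Z'=\sup_{k\ge1}(-X_k-b_J/2)_+/k$. Ville's inequality for the supermartingale $\exp(-2vX_k-2v^2k)$ gives $\mathbb P(Z'>v)\le e^{-vb_J}$ for $v>0$. So $\|Z'\|_{L^q}\le q/b_J$. With $\Delta=Z+Z'$, the index of learner $J$ never falls below $\psi^*-\Delta$.

Suppose learner $j$ is selected $k_j\ge1$ times in total. Its index at its last selection was at least $\psi^*-\Delta$. Clipped observations are nonnegative, so
$$S_j(k_j)\ge(k_j-1)(\psi^*-\Delta)-b_j\ge k_j(\psi^*-\Delta)-2b_j .$$
This also holds when $k_j=1$. Summing over learners and using (3), with sums over the rounds of Phase II,
$$\tfrac3{20}\sum_t(f_0^*-f(x_t))\le2n+T\Delta+\sum_t\big(\mathrm{clip}(y_t)-\psi(f(x_t))\big).$$
By Azuma's inequality, the last sum has $L^q$ norm at most $c\sqrt{qT}\le c(n+HT/b_J)$. Replacing $f_0^*$ by $f^*$ adds at most $1$ to the regret. ∎

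**Proof of Theorem 9.** Phase I costs at most $n$. Apply Theorem 8 conditionally on Phase I with $b_J=np_J$, take the $L^q$ norm over Phase I, and use Theorem 6. ∎

**Proof of Theorem 10(i).** If $n\ge T$, then $R_T\le n\le2q\bar R$. Otherwise $\bar R=n_*$.

By Assumption 3, the set $\{L\le t\,a(\bar R)/\bar R\}$ lies in a box with axes $u_i$ and half-widths $\sqrt d(1+t)r_i(\bar R)$. Cutting the box into cubes of diameter $h(\bar R)/4$ shows that
$$\text{every }h(\bar R)/4\text{-separated subset of }\{L\le t\,a(\bar R)/\bar R\}\text{ has size}\lesssim(1+t)^dN(\bar R).\tag{4}$$
We have $\epsilon=\bar R/T$ and $q\bar R\le n\le2q\bar R$. Hence $\Lambda\lesssim q\,a(\bar R)$ and $40\Lambda/n\lesssim a(\bar R)/\bar R$. By (4), $\Psi\lesssim N(\bar R)$. Since $H\lesssim q$, Theorem 9 and (2) give
$$\|R_T\|_{L^q}\lesssim q\bar R+TN(\bar R)/\bar R\lesssim q\bar R .$$
The probability bound follows from $\mathbb P(R_T>e\|R_T\|_{L^q})\le e^{-q}$. ∎

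**Proof of Corollary 11.** In this proof, constants may depend on all the fixed parameters. By Theorem 10, it suffices to evaluate $\bar R$.

We have $N=\max_IN_I$, where $N_I(n)=\prod_{i\in I}r_i(n)/h(n)$. Hence $n_*=\max_In_I$, where $n_I^2=TN_I(n_I)$. Each $N_I$ is nonincreasing, so any $n$ with $n^2\asymp TN_I(n)$ satisfies $n\asymp n_I$. For $n$ growing polynomially in $T$, this relation reads
$$n^{2+|I|/s+\lambda_I}\asymp T^{1+|I|/s}a(n)^{\lambda_I}.$$
If $\rho_I\le2/3$, it holds for $n=T^{\rho_I}$, where $a(n)\asymp1$. If $\rho_I>2/3$, it holds for $n=T^{\rho_I}(\log T)^{\beta_I}$, where $a(n)\asymp\log T$. Since $\rho<1$, we have $\bar R=n_*$ for large $T$.

Finally, $\rho_I\le1/2$ is equivalent to $\lambda_I\ge|I|/s$, which holds for all $I$ exactly when it holds for all singletons. If $\rho>2/3$, every maximizing set is nonempty, so $\beta>0$ when no direction is flat. ∎

**Proof of Theorem 13.** Let $\mathcal V_0$ be a maximal $1/(2CGT)$-separated subset of $\mathcal W$, and set $\iota=\log(e|\mathcal V_0|T^2)\lesssim\log(eCGT)$. Query from $\mathcal U$. After $n$ queries, form
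$$\mathcal C_n=\{w\in\mathcal V_0:\hat L_n(w)\le\min_{\mathcal V_0}\hat L_n+8\iota\},$$
and choose a maximal $h(n)/2$-separated subset of $\mathcal C_n$, of size $K_n$. Stop at the first $n$ with $n^2\ge TK_n$ or $n=T$. Run Phase II from these centers, with $q=1$, $h=h(n)$ and equal budgets $n/K_n$.

Let $\bar w\in\mathcal V_0$ be nearest to $w^*$. Then $L(\bar w)\le1/T$ and $\|\bar w-w^*\|\le h(n)/2$ for all $n\ge1$. By Lemma 5, Markov's inequality and a union bound, with probability at least $1-1/T$,
$$(\hat L_n(\bar w)-\hat L_n(w))/8\le\iota-nL(w)/20\qquad\text{for all }n\le T,\ w\in\mathcal V_0 .$$
Work on the event that this holds up to the stopping time. Then $\bar w\in\mathcal C_n\subseteq\{L\le40\iota/n\}$, so some center is within $h(n)$ of $w^*$. If $n<T$, Theorem 8 bounds the conditional expected regret by $\lesssim n+TK_n/n\lesssim n$. If $n=T$, the regret is at most $n$.

It remains to bound the stopping time. If $40\iota\bar R\le n<T$, then $\bar R=n_*$ and $h(n)\ge h(\bar R)$, so (4) gives $TK_n\lesssim TN(\bar R)=\bar R^2$. The rule therefore stops at some $n\lesssim\iota\bar R$. The failure event adds at most $1$ to the expected regret. ∎

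**Proof of Corollary 14.** Let $\Pi_0$ project onto $\ker\Sigma$, and define
$$\Phi(w)=\mathbb E_{x\sim\mathcal U}\big[(f_x(w)-f_x(w^*))\nabla f_x(w^*)\big]+\Pi_0(w-w^*).$$
Its Jacobian is Lipschitz and equals the invertible matrix $\Sigma+\Pi_0$ at $w^*$. So $\Phi$ is bi-Lipschitz on a neighborhood of $w^*$ in the cube. That neighborhood contains $\{w\in\mathcal W:L(w)\le v_0\}$ for some $v_0>0$.

The first term of $\Phi$ has norm at most $G\sqrt{L(w)}$. The second lies in a bounded subset of a space of dimension at most $k$. Hence, for $h\le1$ and $v\le v_0$,
$$P_h(v)=O\big(h^{-k}(1+\sqrt v/h)^d\big).$$
This also holds for $v>v_0$, because $P_h(v)=O(h^{-d})$.

Since $\sqrt T\le n\le T$, we have $\Lambda=O(\log(e+n^2/T))=O(nh^2)$. Thus $\Psi=O(h^{-k})$. Theorem 9 gives $\mathbb ER_T=O(n+(T/n)^{1+k/2})$, which is the claim. ∎

**Proof of Corollary 15.** For a large absolute constant $c_0$, take
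$$q=\log(e/\delta),\qquad n=\big\lceil(d+d^{3/4}\sqrt{C/\mu})\sqrt{qT}\big\rceil,\qquad h^2=c_0dq/(\mu n).$$
Here $D=d+1$ and $n\epsilon^2\to0$ as $T\to\infty$, so $\Lambda\le5q$ for large $T$.

For $v<\nu$, we have $P_h(v)=0$ unless $\sqrt{v/\mu}>h/4$. Lemma 16 then gives $P_h(v)\le(12\sqrt{v/\mu}/h)^d$. For all $v$, it gives $P_h(v)\le(1+8\sqrt d/h)^d$. Using $\Gamma(1+d/2)\le d^{d/2}$,
$$\Psi\le(c/\sqrt{c_0})^d+(1+8\sqrt d/h)^de^{-n\nu/(200q)}.$$
The second term tends to zero. So the factor $1+c^d\Psi$ in Theorem 9 is at most $3$ for large $T$. Both $HT/n$ and $\sqrt DT\epsilon$ are at most $cn$. Thus $\|R_T\|_{L^q}\le cn$, and Markov's inequality completes the proof. ∎

## Appendix E. Proof of the Lower Bound

We prove Theorem 10(ii), taking the $u_i$ to be the standard basis. Each construction has finitely many actions with specified $\mathcal U$-masses. Replacing each action by an interval of that length gives $\mathcal X=[0,1]$ with uniform $\mathcal U$.

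Write $R=\bar R$, $\epsilon=R/T$, $h=h(R)\le1$, $a=a(R)\ge1$ and $r_i=r_i(R)$. Then
$$Ch^s=\epsilon\le1,\qquad R^2\le TN(R),\qquad\mu_ir_i^{\kappa_i}\le a/R.\tag{5}$$
Choose $a_0=a_0(d,s)\ge2$ so large that, for every $a>a_0$, the integer $k=\lfloor a/(4s)\rfloor$ satisfies
$$k\ge\max\{2,a/(8s)\},\qquad\lceil a\rceil^d\le2^k,\qquad\sqrt{24a}\,e^{-a/2}\le c_12^{-s(k+2)}.\tag{6}$$

### E.1 The baseline $\sqrt T$

Let $g=1/(2\sqrt T)$ and $\mathcal W=\{0,gu_1\}$. Take two actions of equal mass, with means $\frac12\pm(w_1-g/2)$. The loss between the two parameters is $g^2\ge\mu_1g^{\kappa_1}$, so Assumptions 1–3 hold.

The two transcript laws have KL divergence $Tg^2/2=1/8$, hence total variation distance at most $1/4$. The optimal actions differ and the gap is $g$. The regret averaged over the two parameters is therefore at least $3gT/8\gtrsim\sqrt T$.

### E.2 Targets

Let $z_1,\dots,z_K$ be the points of $h\mathbb Z^d\cap\prod_i[0,r_i/2]$. Then $K\ge2^{-d}N(R)$. If $K<10$ or $R<32da_0$, then $R\lesssim\sqrt T$ and E.1 suffices. Assume from now on that neither holds.

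Set $\Delta=\min\{c_1,2^{-d}/10\}\,\epsilon$. *Target* $j\in[K]$ is an action with mean
$$\tfrac12+\Delta\,\varphi((w-z_j)/h).$$
It satisfies Assumption 2 by Lemma 19. By (5),
$$\Delta^2T/K\le1/50,\qquad\Delta T\gtrsim R.\tag{7}$$

Every parameter $w$ below lies within $h/4$ of one point $z_{j(w)}$. Target $j(w)$ then has mean $\frac12+\Delta$, and the other targets have mean $\frac12$. All remaining actions, called *probes*, have means in $[0,\frac14]$ on $\mathcal W$. *Weak probes* have means in $[0,\eta_0]$. *Strong probes* appear only when $a>a_0$. In each case we specify a number $n_0$ with
$$n_0\gtrsim R,\qquad n_0\eta_0^2\le1/50.\tag{8}$$

### E.3 Probes when $a\le a_0$

Let $\mathcal W=\{z_1,\dots,z_K\}$. For each $i\in[d]$, add a weak probe of mass $1/(2d)$ with mean $\theta_iw_i$, where $\theta_i=(2d\mu_ir_i^{\kappa_i-2})^{1/2}\le1$. The targets share the remaining mass. These linear functions satisfy Assumption 2. For $w,w'\in\mathcal W$ and every $i$,
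$$\|f_w-f_{w'}\|_{\mathcal U}^2\ge\mu_ir_i^{\kappa_i-2}|w_i-w_i'|^2\ge\mu_i|w_i-w_i'|^{\kappa_i},$$
which is Assumption 3. By (5), the probe means are at most $\eta_0:=\sqrt{2da_0/R}\le\frac14$. The choice $n_0=R/(100da_0)$ gives (8).

### E.4 Probes when $a>a_0$

Since $K>1$, some coordinate, say the first, has $r_1\ge2h$. Let $k$ be as in (6), put $g=h2^{-k-2}$, and take
$$\mathcal W=\{z_j+\omega gu_1:\ j\in[K],\ \omega\in\{0,\dots,2^k-1\}\}\subseteq g\mathbb Z^d\cap\prod_i[0,r_i].$$
Identify $\omega$ with its binary expansion in $\mathbb F_2^k$.

Split each side of $\prod_i[0,r_i/2]$ into $\lceil a\rceil$ equal intervals. By (6), the resulting blocks can be given distinct labels in $\mathbb F_2^k$. Let $\sigma_j$ be the label of the block containing $z_j$. Using Lemma 20, encode $w=z_j+\omega gu_1$ as
$$\chi(w)=B_0\omega+B_1\sigma_j\in\{0,1\}^{20k}.$$

Set $\eta=\sqrt{12a/R}$ and $\eta_0=\sqrt{6/R}$. Add the following actions:

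- for each $l\in[20k]$, a strong probe with mean $\eta\chi_l(w)$;
- for each $S\subseteq\mathcal W$, a weak probe with mean $\eta_0\mathbf 1\{w\in S\}$.

Targets, strong probes and weak probes each receive total mass $1/3$, spread uniformly.

*Smoothness.* We have $R\epsilon^2=e^a-e\ge e^a/2$. By (6),
$$\eta_0\le\eta\le\epsilon\sqrt{24a}\,e^{-a/2}\le c_1Cg^s\le\tfrac14 .$$
Lemma 19 therefore extends every probe to a function satisfying Assumption 2.

*Growth.* Take distinct $w,w'\in\mathcal W$. If their pairs $(\omega,\sigma)$ differ, then at least a quarter of the strong probes differ. By (5), for every $i$,
$$\|f_w-f_{w'}\|_{\mathcal U}^2\ge\eta^2/12=a/R\ge\mu_i|w_i-w_i'|^{\kappa_i}.$$
Otherwise they share their offset and their block, so $|w_i-w_i'|\le r_i/a$. Half of the weak probes differ, which gives
$$\|f_w-f_{w'}\|_{\mathcal U}^2\ge\eta_0^2/6=1/R\ge\mu_i(r_i/a)^{\kappa_i}.$$
Thus Assumption 3 holds at every parameter.

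Finally, let $\gamma=1/4000$ and $n_0=\gamma^2k/(40\eta^2)$. Since $1/(8s)\le k/a\le1$, condition (8) holds.

### E.5 The strong probes hide the optimal target

Fix an algorithm and draw $w$ uniformly from $\mathcal W$. Stop the algorithm if it is about to exceed $n_0$ probe queries. Let $\mathbb P_w$ be the law of the stopped transcript. Let $\mathbb Q_w$ be its law in a reference environment in which targets have mean $\frac12$, weak probes have mean $0$, and strong probes are unchanged.

**Claim.** *The answers of the strong probes can be generated using an auxiliary variable $\mathcal I$, independent of $w$, with the following property. With probability at least $9/10$, $\mathcal I$ takes a value conditionally on which the stopped reference transcript is independent of $j(w)$.*

*Proof.* In E.3 there are no strong probes and the claim is immediate. In E.4, let $t_0=\lfloor\gamma^2/\eta^2\rfloor$. For $b\in\{0,1\}$, let $\nu_b$ be the law of the first $t_0$ answers of a strong probe whose bit is $b$. By Pinsker's inequality, the total variation distance $p$ between $\nu_0$ and $\nu_1$ is at most $\eta\sqrt{t_0}/2\le\gamma/2$. We can thus write $\nu_b=(1-p)\bar\nu+p\nu_b'$, with $\bar\nu$ not depending on $b$.

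Put each $l\in[20k]$ in $\mathcal I$ independently with probability $p$. Draw the first $t_0$ answers of probe $l$ from $\nu'_{\chi_l(w)}$ if $l\in\mathcal I$, and from $\bar\nu$ otherwise. Draw later answers as usual. Since $\mathbb E|\mathcal I|\le k/400$, we have $|\mathcal I|\le k/40$ with probability at least $9/10$. Fix such an $\mathcal I$.

To simulate the reference transcript, we need the bit $\chi_l(w)$ only if $l\in\mathcal I$ or probe $l$ is queried more than $t_0$ times. At most $n_0/(t_0+1)\le k/40$ probes are queried that often. Once all other randomness is fixed, the simulation is a decision tree that reads at most $k/20$ distinct bits.

Given $j(w)$, the offset $\omega$ is uniform. By Lemma 20(b), any set of at most $k/20$ bits of $\chi(w)$ is then independent and uniform. A leaf at depth $t$ is reached with probability $2^{-t}$, whatever the value of $j(w)$. ∎

### E.6 Conclusion

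Let $T_j$ count the queries to target $j$ in the stopped transcript. Let $E_j$ be the event that the algorithm is never stopped and $T_j>T/2$. These events are disjoint. Outside $E_{j(w)}$, the original algorithm has regret at least $\min\{n_0/4,\Delta T/2\}$, which is $\gtrsim R$ by (7) and (8).

Condition on a value of $\mathcal I$ as in the claim. Since $j(w)$ is uniform and independent of the reference transcript,
$$\mathbb E_w\,\mathbb Q_w(E_{j(w)})\le1/K\le1/10,\qquad\mathbb E_w\,\mathbb E_{\mathbb Q_w}T_{j(w)}\le T/K .$$
Given $w$ and $\mathcal I$, the two environments differ only at the weak probes and at target $j(w)$. The chain rule for KL divergence, with (7) and (8), gives
$$\mathbb E_w\,\mathrm{KL}(\mathbb Q_w\,\|\,\mathbb P_w)\le\tfrac12\big(n_0\eta_0^2+\Delta^2T/K\big)\le1/50 .$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/10$. So $E_{j(w)}$ has conditional probability at most $2/10$ in the true environment, and unconditional probability at most $3/10$.

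The regret averaged over $w$ is therefore at least $\frac7{10}\min\{n_0/4,\Delta T/2\}\gtrsim R$. This proves Theorem 10(ii). ∎
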